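# The Optimal Price of Anarchy of Local Resource Allocation with Selfish Network Slice Selection

Claude

*Autonomous unpublished manuscript*

**Abstract—**In a sliced edge computing system, the policy for sharing radio and computing resources also determines which slices the devices want to use. Jošilo and Dán showed that under the policy that is optimal for a fixed assignment, the total completion time in equilibrium is at most $2.618$ times the optimum. We determine the best guarantee achievable in their model by any *local* policy, under which a resource knows only the devices that selected it and their requirements on it. The answer is $(23-\sqrt{17})/8\approx2.3596$. An explicit policy attains this value for arbitrary task sizes and for all mixed and coarse correlated equilibria, although we do not guarantee that pure equilibria exist. The matching lower bound holds already for pure equilibria, and covers randomized policies and policies that use device identities. Leaving capacity idle is necessary, as a local policy that never does so cannot guarantee less than $5/2$. For anonymous policies and approximate equilibria, observing the current assignment in the entire network does not help.

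## I. Introduction

Network slicing lets an edge operator offer several logical networks on one infrastructure. A device with a latency sensitive task can then choose a slice, an access point and an edge cloud, or it can compute locally. The device is well placed to make this choice, as it knows its own channels and hardware. The operator influences the outcome through the way it divides each resource among the devices that select it.

Jošilo and Dán [1] formulated the minimization of the total completion time in such a system as the Joint Slice Selection and Edge Resource Management (JSS-ERM) problem. They showed that for a fixed assignment the optimal shares are proportional to the square roots of the devices' requirements. Under this policy the devices play a weighted linear congestion game, whose equilibria are within a factor $(3+\sqrt5)/2\approx2.618$ of the optimum. The factor is tight for this policy, by known load balancing examples [5].

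A policy that is optimal after the devices have chosen need not make them choose well, however. The operator could favor some tasks, use priorities, randomize or withhold capacity. Each such departure from the square-root policy adds real delay, which has to be recovered through better choices. This raises the question of how efficient decentralized slice selection can be made, and by which policy.

We answer this question for local policies, with three contributions. First, we construct a policy under which every equilibrium is within a factor $(23-\sqrt{17})/8$ of the JSS-ERM optimum. It uses no payments, and it idles a resource only when one device accounts for more than half of its load. Second, we prove that no local policy does better, and that no local policy without idling does better than $5/2$. Third, we extend the first lower bound, for approximate equilibria, to anonymous orchestrators that observe the current assignment on all resources.

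Sections II and III describe the model and the design problem. Section IV presents the policy and Section V the lower bounds. Section VI gives numerical examples, Section VII reviews earlier work and Section VIII concludes.

## II. System Model

We use the model of [1], with a set $\mathcal N$ of $N$ wireless devices (WDs) and sets $\mathcal A$ of access points (APs), $\mathcal C$ of edge clouds (ECs) and $\mathcal S$ of slices. The decision $d_i\in\mathfrak D_i$ of WD $i$ is either to compute locally, in time $T_i^{ex}$, or to offload using a triple $(a,c,s)\in\mathcal A\times\mathcal C\times\mathcal S$. We write $\mathbf d=(d_i)_{i\in\mathcal N}$.

### A. Communication and Computing Resources

The set of resources is $\mathcal R=\mathcal A\cup(\mathcal C\times\mathcal S)$, and decision $(a,c,s)$ uses the resources $a$ and $(c,s)$. The *requirement* $E_{i,r}\in(0,\infty)$ is the time WD $i$ would need if it had all of resource $r$:

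$$E_{i,a}=D_i/R_{i,a},\qquad E_{i,(c,s)}=L_{i,s}/F_c^s .$$

Here $D_i$ is the input size, $R_{i,a}$ the physical rate, $L_{i,s}$ the number of instructions and $F_c^s$ the computing capability. We call $q_{i,r}=\sqrt{E_{i,r}}$ the *weight* of WD $i$ on $r$.

Let $O_r(\mathbf d)$ be the set of WDs that use $r$. They receive shares $w_{i,r}>0$, constant over time, with sum at most one. On an AP, $w_{i,a}$ is the product of the inter-slice and the intra-slice coefficient of [1]. Any feasible shares can be realized in this way, by giving each slice the sum of the shares of its WDs.

### B. Cost Model

The *delay* of WD $i$ on $r$ is $E_{i,r}/w_{i,r}$. Its cost $C_i(\mathbf d)$ is the sum of its two delays if it offloads, and $T_i^{ex}$ otherwise. The system cost is $C(\mathbf d)=\sum_iC_i(\mathbf d)$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in O_r}\frac{E_{i,r}}{w_{i,r}}\ \ge\ \Big(\sum_{i\in O_r}q_{i,r}\Big)^2, \tag{1}$$

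with equality under the square-root policy. The optimal value of the JSS-ERM problem is therefore

$$C^{opt}=\min_{\mathbf d}\Big[\sum_{r\in\mathcal R}\Big(\sum_{i\in O_r(\mathbf d)}q_{i,r}\Big)^2+\sum_{i\text{ local}}T_i^{ex}\Big]. \tag{2}$$

The additional constraint $C_i\le T_i^{ex}$ in [1] does not affect this value, since moving a WD that violates it to local computing lowers the system cost.

## III. Problem Formulation

The operator fixes a policy without knowing the instance, and each WD minimizes its own expected cost. A policy is *local* if the shares on $r$ depend only on the name of $r$ and on the names, slices and requirements $E_{i,r}$ of the WDs in $O_r(\mathbf d)$. Such policies are called strongly local in scheduling [8]. Names come from fixed infinite sets. A policy may randomize, in which case delays are understood in expectation and are assumed finite.

A distribution over decision vectors is an *$\varepsilon$-equilibrium* if

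$$\mathbb E[C_i(\mathbf d)]\le(1+\varepsilon)\,\mathbb E[C_i(d_i',d_{-i})]\qquad\forall i\in\mathcal N,\ \forall d_i'\in\mathfrak D_i. \tag{3}$$

For $\varepsilon=0$ these are the coarse correlated equilibria. They include all pure and mixed Nash equilibria, so they always exist. The *price of anarchy* (PoA) of a policy is the supremum of $\mathbb E[C(\mathbf d)]/C^{opt}$ over all instances and their coarse correlated equilibria. The numerator includes all delay caused by the policy, while the denominator uses optimal shares.

**Theorem 1.** *The minimum PoA over all local policies is*

$$\rho^*=\frac{23-\sqrt{17}}8\approx2.3596 .$$

*Proof.* The upper bound is Theorem 2 in Section IV, and the lower bound is Theorem 3 in Section V. ∎

## IV. Optimal Local Resource Allocation

We use the constants

$$\mu=\tfrac{\sqrt{17}-1}{8}\approx0.390388,\qquad \lambda=\tfrac2{1+\mu}\approx1.438447,$$

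$$\sigma=\sqrt\mu\approx0.624811,\qquad\kappa=\sqrt{2\mu(1+\mu)}\approx1.041913 .$$

Since $4\mu^2+\mu=1$, they satisfy $\lambda(1+\kappa^2)=3$ and $\rho^*=\lambda/(1-\mu)$. The decimals below come from evaluating explicit expressions at the stated points. We write $(x)_+=\max\{x,0\}$, and until Theorem 2 we consider a single resource and omit its index.

### A. The TDR Policy

Consider a set $O$ of WDs with total weight $Q$ and largest weight $q_{\max}$. Its *state* is the pair

$$M=\max\{q_{\max},Q/2\},\qquad P=Q-M=\min\{Q-q_{\max},Q/2\}.$$

The empty set has state $(0,0)$. We have $M\ge P$, and neither coordinate decreases when a WD is added. We call $O$ *dominated* if $q_{\max}>Q/2$. The *congestion level* of a state is

$$t(M,P)=\begin{cases}\sigma M+\mu P,&P\le\sigma M,\\ \kappa\sqrt{(M^2+P^2)/2},&P\ge\sigma M.\end{cases}$$

This function is continuously differentiable away from the origin, and

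$$t\ge\sigma M+\mu P,\qquad \mu\le\partial_Pt\le\kappa/2\le\partial_Mt\le\sigma. \tag{4}$$

Let $\psi(u)=t(1,u)$, and define

$$V(u)=\begin{cases}\lambda-\dfrac2{1+\psi(u)^2},&0\le u\le1,\\[2mm] \dfrac{u^2}{u^2+\kappa^2},&u\ge1,\end{cases}\qquad \gamma(u)=\frac{u^2}{V(u)},\qquad\pi(u)=\frac{u}{V(u)},$$

with $\gamma$ and $\pi$ extended to $0$ by continuity. For a weight $q$ and a state with congestion level $t>0$, let

$$G(q;M,P)=(1-\alpha)\big[2qt+(q-t)_+^2\big]+\alpha\,\frac{t^2}{\kappa^2}\,\gamma\Big(\frac{\kappa q}t\Big), \tag{5}$$

where $\alpha=\min\{1,(1+\mu)P/t\}$. We set $G(q;0,0)=q^2$. Observe that $\alpha=1$ if $P\ge\sigma M$, and that $G=q^2+t^2$ if $q\ge t$. We write $t(O)$ and $G(q;O)$ for the values at the state of $O$.

The *throttle dominated resources* (TDR) policy computes

$$e_i=\frac{q_i^2}{G(q_i;O\setminus\{i\})},\qquad w_i=\begin{cases}e_i/\lambda,&\text{if $O$ is dominated},\\ e_i\big/\sum_{j\in O}e_j,&\text{otherwise.}\end{cases} \tag{6}$$

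The idea is to promise an arriving WD a delay of at most $\lambda G$. For a large WD this is $\lambda$ times its requirement plus $\lambda t^2$, and we will see that $\lambda t^2$ is at most a fraction $\mu$ of the total delay already on the resource. The function $V$ is chosen so that $V(u)/\lambda$ is exactly the capacity left for a WD of weight $u\le1$ once the promises to two WDs of weight one are kept.

### B. Properties of the Promised Delays

Let $\tau=(1+\mu)^2/(8\mu\sigma)\approx0.990689$ and $\omega=\mu/(1+\mu)\approx0.280776$. On $[0,1]$ we have $V=\lambda(\psi^2-\mu)/(1+\psi^2)$, and hence

$$\pi(u)=\begin{cases}\dfrac u\lambda+\dfrac{2\tau}{1+\sigma u/2},&0\le u\le\sigma,\\[2mm] \dfrac u\lambda+\dfrac{u}{2\omega(u^2+\omega)},&\sigma\le u\le1,\\[2mm] u+\kappa^2/u,&u\ge1.\end{cases} \tag{7}$$

**Lemma 1.** *On $[0,\kappa]$ we have $\pi'\le0.27$ and $2\kappa-0.103\le\pi\le2.11$. Furthermore, $\pi\ge2\kappa$ on $[0.6,\kappa]$, and $\gamma$ is convex on $[0,\sigma]$.*

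*Proof.* By (7), $\pi'$ is continuous. It increases from about $0.076$ to about $0.262$ on $[0,\sigma]$, decreases to about $-0.098$ on $[\sigma,\sqrt{3\omega}]$, and increases to $0$ on $[\sqrt{3\omega},\kappa]$. Thus $\pi$ first rises and then falls, and $\gamma=u\pi$ is convex on $[0,\sigma]$.

The lower bounds follow from $\pi(0)\approx1.9814$, $\pi(0.6)\approx2.0857$ and $\pi(\kappa)=2\kappa\approx2.0838$. We have $\pi(0.75)\approx2.1052$ and $\pi'(0.75)\approx-0.0103$. The maximum thus lies in $[\sigma,0.75]$, where $\pi$ is concave, and the tangent at $0.75$ bounds it by $2.11$. ∎

For $q\le t$ we can rewrite (5) as

$$\frac Gq=2t+n\,\big(\pi(\kappa q/t)-2\kappa\big),\qquad n=\frac{\min\{t,(1+\mu)P\}}{\kappa}. \tag{8}$$

Since $0.103(1+\mu)/\kappa<0.138$, and $G\ge2qt$ for $q\ge t$, Lemma 1 and (4) give

$$G(q;M,P)\ge q\,(2\sigma M+0.642P)\qquad\text{for all }q\ge0. \tag{9}$$

The next lemma bounds the sum of the promises made to WDs that contemplate joining the resource separately.

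**Lemma 2.** *For every state and all weights $q_1,\dots,q_k\ge0$,*

$$\sum_jG(q_j;M,P)\le\Big(\sum_jq_j\Big)^2+t(M,P)^2 .$$

*Proof.* The case $t=0$ is clear. Otherwise it suffices to treat the two functions averaged in (5). For the first, with $Q=\sum_jq_j$, we have $2tQ+\sum_j(q_j-t)_+^2\le2tQ+(Q-t)^2=Q^2+t^2$. For the second we must show that

$$\sum_j\gamma(u_j)\le U^2+\kappa^2,\qquad U=\sum_ju_j. \tag{10}$$

Lowering an argument $u_j>1$ to $1$ reduces the left side by $u_j^2-1$ and the right side by at least as much, so assume that all $u_j\le1$. If $U\notin(\sigma,2\sigma)$ then $2.11U\le U^2+\kappa^2$, and (10) follows from Lemma 1.

Let $U\in(\sigma,2\sigma)$, and recall that $\gamma$ is convex on $[0,\sigma]$ with $\gamma(0)=0$. If some argument is at least $\sigma$, merge all the others into one. Otherwise, replace the arguments by $(\sigma,U-\sigma)$, which majorizes them. Neither operation decreases the left side. We are left with two arguments $x\in[\sigma,1]$ and $y\in[0,\sigma]$.

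By (7), inequality (10) now reads $\chi(y)\le\Delta(x)^2$, where

$$\chi(y)=\gamma(y)-y^2-2xy=2(\tau-x)y-\beta(y)y^2,\qquad \beta(y)=\frac{1-\mu}2+\frac{\tau\sigma}{1+\sigma y/2},$$

$$\Delta(x)=\sqrt{x^2+\kappa^2-\gamma(x)}=\sqrt{\frac{1-\mu}2}\;\frac{1-x^2}{\sqrt{x^2+\omega}} .$$

For $x\ge\tau$ we have $\chi\le0$, so let $x<\tau$. The derivative $\chi'(y)=2\tau(1+\sigma y/2)^{-2}-(1-\mu)y-2x$ is decreasing, with $\chi'(0.36)<1.39-2x$ and $\chi'(0.5)<1.18-2x$. The maximizer of $\chi$ is therefore at most $0.5$, and at most $0.36$ if $x\ge0.7$. Furthermore $\chi(y)\le(\tau-x)^2/\beta(y)$, where $\beta$ is decreasing, $\beta(0.36)>0.861$ and $\beta(0.5)>0.84$. It thus suffices to show

$$\Delta(x)\ge1.078(\tau-x)\ \text{ on }[0.7,\tau],\qquad\Delta(x)\ge1.092(\tau-x)\ \text{ on }[\sigma,0.7]. \tag{11}$$

The sign of $\Delta''$ is that of $(2+\omega)x^2-\omega-2\omega^2$, so $\Delta$ is convex on $[\sigma,1]$ and lies above its tangents. We have

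$$\Delta(0.83)\approx0.17442,\quad\Delta'(0.83)\approx-1.07999,\quad\Delta(0.7)\approx0.32071,\quad\Delta'(0.7)\approx-1.1717 .$$

The tangent at $0.83$ satisfies the first inequality of (11) at both ends of its interval, and the tangent at $0.7$ does so for the second. This proves (11). ∎

**Lemma 3.** *The function $G$ is nondecreasing in $M$ and $P$. Furthermore, if $0<q\le z\le y\le x$, and the state $(M,P)$ satisfies $M\ge x$, $P\ge y$ and $M+P+q=x+y+z$, then*

$$G(q;M,P)/q\ \ge\ G(z;x,y)/z .$$

*Proof.* Monotonicity is clear where $q\ge t$. Where $q<t$ we differentiate (8), which is continuous and piecewise smooth. Let a dot denote $\partial_M$ or $\partial_P$, and let $u=\kappa q/t$. We have $nu/t\le1$ and $0\le\dot n\le(1+\mu)/\kappa$. By (4) and Lemma 1, the derivative of $G/q$ is

$$2\dot t-\frac{nu}{t}\,\pi'(u)\,\dot t+\dot n\,(\pi(u)-2\kappa)\ \ge\ 1.73\mu-0.138\ >\ 0.27 .$$

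This proves monotonicity. In the same region, $\partial_q(G/q)=\alpha\pi'(u)\le0.27$.

Since $z<\kappa y\le t(x,y)$, we may apply both bounds. Lowering the weight from $z$ to $q$ decreases $G/q$ by at most $0.27(z-q)$. Moving the state from $(x,y)$ to $(M,P)$ then increases it by at least $0.27(z-q)$. ∎

### C. Feasibility

We next show that all promises can be kept simultaneously. The main step is the case of three WDs, where a WD of weight zero has $e_i=0$.

**Lemma 4.** *Three WDs with weights $x\ge y\ge z\ge0$, $x>0$, satisfy $e_1+e_2+e_3\le\lambda$.*

*Proof.* By homogeneity let $x=1$. The three WDs see the states $(y,z)$, $(1,z)$ and $(1,y)$. By (5), a WD of weight $q$ has $e=V(\kappa q/t)$ if $P\ge\sigma M$. If $q\le t$, then $e$ always lies between $q/(2t)$ and $V(\kappa q/t)$.

*Case 1: $z\ge\sigma$.* All three states have $P\ge\sigma M$. Let $p_1\ge p_2\ge p_3$ be the squared weights divided by their sum. Then $e_k=V(u_k)$ with $u_k=\sqrt{2p_k/(1-p_k)}\ge\sigma$. Consider the concave function

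$$\phi(p)=\frac{p}{p+\kappa^2(1-p)/2},\qquad\phi(1/3)=\lambda/3,$$

and let $v_k=(1-p_k)/2$. Substitution gives $e_k=\phi(p_k)$ if $p_k\ge1/3$, and $e_k=\lambda-2\phi(v_k)$ if $p_k\le1/3$.

If $p_2\ge1/3$, the sum equals $\lambda+\phi(p_1)+\phi(p_2)-2\phi(\frac{p_1+p_2}2)\le\lambda$. Otherwise $v_2,v_3\in[1/3,p_1]$ and $2v_2+2v_3=p_1+1$. Comparing $\phi$ with its chord over $[1/3,p_1]$ gives $2\phi(v_2)+2\phi(v_3)\ge\phi(p_1)+3\phi(1/3)$, and the sum is again at most $\lambda$.

In the remaining cases $z<\sigma$. Then $t(y,z)\le\psi(z)<\sigma(1+\mu)<1$, and so $e_1=1/(1+t(y,z)^2)$. If $y\ge\sigma$, then $e_3=V(z/m)$ with $m=\sqrt{(1+y^2)/2}$.

*Case 2: $y\ge\psi(z)$.* Let $\xi_1=y\psi(z/y)$ and $\xi_2=\psi(z)/y$. Both are at most one, and hence

$$e_1+e_2=\frac1{1+\xi_1^2}+\frac1{1+\xi_2^2}\le\frac2{1+\xi_1\xi_2}.$$

The function $u\psi'(u)/\psi(u)$ equals $\mu u/(\sigma+\mu u)$ below $\sigma$ and $u^2/(1+u^2)$ above $\sigma$. It is increasing, so $\log\psi$ is convex in $\log u$. As $m\ge\sqrt y$, we obtain

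$$\xi_1\xi_2=\psi(z/y)\,\psi(z)\ge\psi(z/\sqrt y)^2\ge\psi(z/m)^2 .$$

By the definition of $V$, this gives $e_1+e_2\le\lambda-e_3$.

For the last two cases we use that $1/(1+\xi^2)$ has slope at least $-0.65$. Together with (4) this implies

$$\frac{\partial}{\partial y}\Big[\frac1{1+t(y,z)^2}+\frac y{2\psi(z)}\Big]\ge-0.65\sigma+\frac1{2\psi(\sigma)}>0.168. \tag{12}$$

We also use that $V'=4\psi\psi'/(1+\psi^2)^2$ decreases on $[0,\sigma]$ and increases on $[\sigma,0.75]$, with $V'(0)<0.505$, $V'(0.6)<0.45$ and $V'(0.75)<0.48$.

*Case 3: $\sigma\le y<\psi(z)$.* Here $\kappa y/\psi(z)\ge0.6$, so Lemma 1 gives $e_2\le y/(2\psi(z))$. The sum is thus at most

$$W(y)=\frac1{1+t(y,z)^2}+\frac y{2\psi(z)}+V(z/m).$$

We have $z\le z/m\le0.75$. Considering $z\le0.6$ and $z>0.6$ separately gives $zV'(z/m)\le0.303$. The derivative of the last term of $W$ is therefore

$$-zV'(z/m)\,\frac{\sqrt2\,y}{(1+y^2)^{3/2}}\ge-0.303\cdot0.545>-0.168 .$$

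By (12), $W$ is increasing. Finally, $W(\psi(z))\le\lambda$ by Case 2.

*Case 4: $y<\sigma$.* We first note that $V(u)-u/(2\kappa)\le0.006$ on $[0,\kappa]$. On $[0.6,\kappa]$ the difference is nonpositive by Lemma 1. On $[0,0.6]$ it is concave, with value about $0.0045$ and slope about $0.0021$ at $u=0.3$. The sum is thus at most $Z(y,z)+0.012$, where

$$Z(y,z)=\frac1{1+t(y,z)^2}+\frac y{2\psi(z)}+\frac z{2\psi(y)} .$$

For $z\le y\le\sigma$ we have $\mu z/(2\psi(y)^2)\le\mu\sigma/(2\psi(\sigma)^2)<0.162$, so $Z$ increases in $y$ by (12). Next,

$$\partial_zZ(\sigma,z)\ge0.575-0.65\,\partial_zt(\sigma,z)-\frac{\sigma}{2(1+\sigma z)^2}.$$

This is at least $0.575-0.254-0.313>0$ for $z\le\mu$, and at least $0.575-0.339-0.202>0$ for $z\ge\mu$. Hence $Z\le Z(\sigma,\sigma)<1.422$, and the sum is below $1.434<\lambda$. ∎

**Proposition 1.** *For every set $O$ of WDs, the shares (6) are feasible, and*

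*(i) the delay of each $i\in O$ is at most $\lambda G(q_i;O\setminus\{i\})$;*

*(ii) the total delay of the WDs in $O$ is at least $\lambda\,t(O)^2/\mu$.*

*Proof.* Sort the weights as $q_1\ge q_2\ge\cdots$, with $q_2=0$ if $|O|=1$, and write $G_i=G(q_i;O\setminus\{i\})$. We compare $O$ with the triple

$$x=\max\{q_1,Q/3\},\qquad y=\max\{q_2,(Q-x)/2\},\qquad z=Q-x-y,$$

which satisfies $x\ge y\ge z\ge0$. If $x>z$, then WD 1 has weight $x$ and sees the state $(y,z)$. If $y>z$, then WD 2 has weight $y$ and sees the state $(x,z)$. All remaining WDs have weight at most $z$, and their total weight is the sum of the entries of the triple that equal $z$.

The state seen by a remaining WD $i$ satisfies $P\ge\min\{Q-z-x,(Q-z)/2\}=y$. It also satisfies $M\ge x$, because either $x=y$, or $x=q_1$ and $i\ne1$. Lemma 3 gives $G_i/q_i\ge G(z;x,y)/z$. Summing over the WDs and using Lemma 4, we obtain

$$\sum_{i\in O}e_i\le\lambda,\qquad\sum_{i\in O}G_i\ge\Gamma:=G(x;y,z)+G(y;x,z)+G(z;x,y).$$

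The first inequality proves feasibility and (i).

If $O$ is not dominated then $\lambda t(O)^2/\mu=Q^2$, and (ii) follows from (1). If $O$ is dominated, its total delay is $\lambda\sum_iG_i$ and its state is $(x,P)$ with $P=y+z<x$. It suffices to show

$$\Gamma\ \ge\ t(x,P)^2/\mu=x^2+2\sigma xP+\mu P^2+(P-\sigma x)_+^2. \tag{13}$$

Here $t(x,z)=\sigma x+\mu z$. Furthermore $t(y,z)<x$, so (4) gives

$$G(x;y,z)\ge x^2+(\sigma y+\mu z)^2\ge x^2+\mu P^2-0.531\,yz. \tag{14}$$

Suppose that $y\ge\sigma x+\mu z$. Then $G(y;x,z)=y^2+(\sigma x+\mu z)^2$, and the right side of (13) is $(1+\mu)(x^2+P^2)$. Using the first bound in (14), and (9) for $G(z;x,y)$, the left side exceeds the right side by at least $z(1.73x-1.66y-1.09z)\ge0$.

Suppose instead that $y<\sigma x+\mu z$. By (14) and two applications of (9),

$$\Gamma\ge x^2+2\sigma xP+\mu P^2+0.75\,yz .$$

Moreover, $(P-\sigma x)_+$ is at most both $(1+\mu)z$ and $(1-\sigma)P$. If $z\le0.38y$, the square of the first bound is at most $0.74yz$. Otherwise $P^2\le5.02yz$, and the square of the second is at most $0.71yz$. This proves (13). ∎

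### D. Efficiency of Equilibria

We now apply the smoothness argument of [6].

**Theorem 2.** *Under the TDR policy, every $\varepsilon$-equilibrium with $(1+\varepsilon)\mu<1$ satisfies*

$$\mathbb E[C(\mathbf d)]\le\frac{(1+\varepsilon)\lambda}{1-(1+\varepsilon)\mu}\,C^{opt}.$$

*In particular, the PoA is at most $\rho^*$. The same holds if a decision may use an arbitrary set of resources, with the delays added.*

*Proof.* Let $\hat{\mathbf d}$ attain (2), and let $\mathbf d$ be arbitrary. Suppose that WD $i$ alone switches to $\hat d_i$. By Proposition 1(i) and Lemma 3, its delay on a resource $r$ used by $\hat d_i$ is at most $\lambda G(q_{i,r};O_r(\mathbf d))$. By Lemma 2, the sum of these delays over $i\in O_r(\hat{\mathbf d})$ is at most

$$\lambda\Big(\sum_{i\in O_r(\hat{\mathbf d})}q_{i,r}\Big)^2+\lambda\,t(O_r(\mathbf d))^2 .$$

Sum over $r$, add the WDs that compute locally in $\hat{\mathbf d}$, and apply Proposition 1(ii). This yields

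$$\sum_iC_i(\hat d_i,d_{-i})\le\lambda C^{opt}+\mu\,C(\mathbf d). \tag{15}$$

Taking expectations and using (3) proves the theorem. ∎

The WDs can reach this guarantee by learning. Call the cost of a decision under full shares its *stand-alone time*, and let $\Lambda$ be the sum over all WDs of their smallest stand-alone times.

**Corollary 1.** *Suppose that the WDs know $N$ and $\Lambda$ and observe after each round the cost that each of their decisions would have had. If they use multiplicative weights on their decisions of stand-alone time at most $N\Lambda$, then under TDR the expected average system cost over $K=O(N^8\varepsilon^{-2}\log\max_i|\mathfrak D_i|)$ rounds is at most $(\rho^*+\varepsilon)C^{opt}$.*

*Proof.* We have $\Lambda\le C^{opt}\le N\Lambda$, so the decisions $\hat d_i$ are retained. By Proposition 1(i), Lemma 2 and (4), every delay is at most $\lambda Q^2\le\lambda N^3\Lambda$. The expected average regret of WD $i$ is thus $O(N^3\Lambda\sqrt{\log|\mathfrak D_i|/K})$ by [15]. For a suitable $K$ of the stated order, the regrets sum to at most $(1-\mu)\varepsilon\Lambda$. Averaging (15) over the rounds gives the claim. ∎

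### E. Discussion and Practical Implications

The TDR policy is deterministic, ignores names and takes a linear number of arithmetic operations. Each $e_i$ depends only on $q_i$, the total weight and the two largest weights on the resource. A slice therefore needs to exchange only a constant number of values per AP with the orchestrator, which fits the two-level architecture of [1].

The square-root policy induces a potential game, so best responses converge to a pure equilibrium. We make no such claim for TDR. Its guarantee applies to any pure equilibria that exist, to mixed equilibria and to no-regret play.

## V. Lower Bounds

We use *access instances*, in which every WD must choose among one or two APs and there is no computing stage. These embed in the model of Section II as follows. Add one slice and one EC, on which every WD has requirement $\eta$, and give all missing options sufficiently large finite times. Under a local policy the computing delay of a WD does not depend on its AP. A pure equilibrium therefore remains one, its cost does not decrease, and the optimum grows by at most $N^2\eta$, which can be made arbitrarily small.

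### A. Local Policies

**Theorem 3.** *For every local policy and every $\rho<\rho^*$, some instance has a pure equilibrium of cost greater than $\rho\,C^{opt}$. If the policy always gives the full share to a WD that is alone on a resource, this holds for every $\rho<5/2$.*

*Proof.* Let $\rho\ge1$, and suppose that every pure equilibrium of every access instance costs at most $\rho$ times the optimum. We build trees, as in [5], but adapt them to the policy.

When all WDs in $O$ have the same requirement $E$ on AP $a$, let $f_i(a,O)$ be the delay of $i\in O$. By (1), some WD has $f_i(a,O)\ge|O|E$. Applying the assumption to a single AP shows that $f_i(a,O)\in[E,4\rho E]$ if $|O|\le2$.

*Gadgets.* A *$v$-gadget* consists of finitely many WDs and equally many APs. Each WD has its own *exit* AP. Each WD except one, the *root*, also has a different *home* AP in the gadget. When the non-root WDs are at home, we require that none of them gains by moving to its exit, and that the root would have delay at least $v$ at its exit. The *deficit* of the gadget is

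$$\rho\cdot(\text{sum of the requirements at the exits})-(\text{sum of the home delays}).$$

Gadgets can be composed. Take an AP $a$, a WD $i$ and a set $J$ of at most two other WDs, all with requirement $E$ on $a$. Suppose that each $j\in J$ is the root of an $f_j(a,J)$-gadget with deficit $\delta_j$, and that these gadgets are disjoint and avoid $i$ and $a$. Making $a$ the exit of $i$ and the home of $J$ gives an $f_i(a,J\cup\{i\})$-gadget with root $i$ and deficit

$$\rho E+\sum_{j\in J}\big(\delta_j-f_j(a,J)\big). \tag{16}$$

A *pool* is an infinite set of WD names together with an infinite set of AP names. Let $\mathsf P(\theta)$ be the statement that, for every $v>0$, every pool contains a $v$-gadget with deficit at most $\theta v$. Taking $J=\emptyset$ and $E=v$ proves $\mathsf P(\rho)$. We will decrease the parameter until we reach a contradiction.

*Stock gadgets.* Assume $\mathsf P(\theta_0)$, and fix $\theta>\theta_0>0$, a requirement $E$ and a pool. Choose a finite grid that has a point in $[v,\theta v/\theta_0]$ for every $v\in[E,4\rho E]$.

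For each grid point in turn, split the current pool into infinitely many disjoint pools, keeping infinitely many APs in reserve. Take a gadget for that grid point from each part. Then continue with the pool formed by the roots and the reserved APs.

In the final pool, every WD is the root of a *stock* $v$-gadget with deficit at most $\theta v$, for every $v\in[E,4\rho E]$. Stock gadgets meet the final pool only in their roots, and those with different roots are disjoint.

If $\theta<1$, give one such WD an AP of the pool as its home, with requirement $E$. Let $v$ be its delay there, and attach its stock $v$-gadget. The home assignment is an equilibrium. The optimum is at most the sum of the requirements at the exits, so the equilibrium cost exceeds $\rho$ times the optimum by at least $v-\theta v>0$. This is a contradiction.

*Improving the parameter.* Let $\theta\ge1$ and $\zeta=1-1/\theta$. Suppose that a WD with home delay $v$ is the root of a $v$-gadget with deficit at most $B$. Using the better of this gadget and its stock gadget, its term in (16) is at most

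$$\min\{B,\theta v\}-v\le\zeta B. \tag{17}$$

We claim that the pool contains distinct WDs $i,j_1,j_2,l_1,l_2$ and distinct APs $a,a_1,a_2,a_1',a_2'$ such that, with all requirements equal to $E$ and for $k=1,2$,

$$f_i(a,\{i,j_1,j_2\})\ge3E,$$

$$f_{j_k}(a_k,\{j_k,l_k\})\ge f_{j_k}(a,\{j_1,j_2\}),\qquad f_{l_k}(a_k',\{l_k\})\ge f_{l_k}(a_k,\{l_k\}).$$

To see this, draw names uniformly without replacement from large finite subsets of the pool. Draw $a,i,j_1,j_2$, then 19 candidates for each pair $(a_k,l_k)$, and then 379 candidates for $a_k'$ for each of these 38 pairs. The first inequality holds with probability at least $1/3$. By exchangeability, all 19 candidates violate the second with probability at most $1/20$, and all 379 candidates violate the third with probability at most $1/380$. Since $2/20+38/380<1/3$, the claim follows.

WD $l_k$ with exit $a_k'$ is a gadget for its delay at $a_k$, with deficit $\rho E$. By (16) and (17), WD $j_k$ with exit $a_k$ is the root of a gadget for its delay at $a$, with deficit at most $\rho E(1+\zeta)$. WD $i$ is then the root of a $3E$-gadget with deficit at most $\rho E(1+2\zeta+2\zeta^2)$. The same construction with one level fewer, starting from $f_i(a,\{i,l\})\ge2E$, gives a $2E$-gadget with deficit at most $\rho E(1+\zeta)$.

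As $E$ and the pool were arbitrary, $\mathsf P(\theta')$ holds with

$$\theta'=\rho\,\theta\,\min\Big\{\frac{1-\zeta^2}2,\ \frac{1+\zeta-2\zeta^3}3\Big\}.$$

Both terms in the minimum equal $1/\rho^*$ at $\zeta=\mu$. The first is decreasing, and the second is increasing on $[0,\mu]$. Hence $\theta'\le(\rho/\rho^*)\theta$. If $\rho<\rho^*$, iterating with $\theta=\theta_0\sqrt{\rho^*/\rho}$ reaches $\theta<1$ in finitely many steps, which proves the first statement.

*Policies that do not throttle a lone WD.* Now the home delay of $l_k$ is $E$, so its stock gadget contributes at most $(\theta-1)E$ to (16). With $B=\rho+\theta-1$, the two constructions give

$$\theta'=\min\{B/2,\ (\rho+2\zeta B)/3\}.$$

For $\rho=5/2$ the first term is at most $\theta$ when $\theta\ge3/2$. The second equals $\theta-(\theta-\frac32)(\theta-2)/(3\theta)$, which is at most $\theta$ when $\theta\le3/2$. For $\rho<5/2$ it follows that $\theta'\le\theta-(5/2-\rho)/3$. Iterating with $\theta=\theta_0+(5/2-\rho)/6$ again reaches $\theta<1$. ∎

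### B. Orchestrated Policies

An *orchestrated* policy may compute each share from the decisions of all offloading WDs and from their requirements on the resources they have selected. It knows nothing else about the instance. It is *anonymous* if it is invariant under renaming WDs and APs.

**Theorem 4.** *For every anonymous orchestrated policy, every $\varepsilon>0$ and every $\rho<\rho^*$, some instance has an $\varepsilon$-equilibrium in independent mixed strategies with expected cost greater than $\rho\,C^{opt}$.*

*Proof.* Suppose otherwise, and fix $\rho'\in(\rho,\rho^*)$. We add a few randomizing WDs that prevent the policy from detecting a single deviation, and then choose the instance by a fixed point argument.

*A finite family of instances.* A *table* specifies a delay $f_p(E)\in[pE,\infty]$ for each of $p\le3$ WDs that share an AP with common requirement $E$. The space of tables is compact in the product topology.

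The proof of Theorem 3 uses only access instances in which every AP has a common requirement and is the home of at most two WDs. For every finite table, it therefore yields such an instance whose home assignment is an equilibrium costing more than $\rho'$ times the optimum. The same holds for tables with infinite entries. If some $f_1(E)$ or $f_2(E)$ is infinite, a single AP suffices. An infinite $f_3(E)$ can be replaced by $3E$, which only makes deviations more attractive.

For each of these instances, consider the open set of tables under which the home assignment costs more than $\rho'$ times the optimum, and every home delay is strictly below $1+\varepsilon/2$ times the delay after any deviation. Finitely many such sets $U_1,\dots,U_K$ cover all tables. Their instances involve a finite set $\mathcal E$ of requirements. We restrict tables to $\mathcal E$, measure distance by $\max_{E,p}|E/f_p(E)-E/f'_p(E)|$, and choose $\delta>0$ such that every ball of radius $\delta$ lies in some $U_k$.

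*Hiding deviations.* Let $\ell$ be large. For a vector $\mathbf n$ of $K$ nonnegative integers with sum $\ell$, form an instance $I_{\mathbf n}$ from $n_k$ disjoint copies of instance $k$, whose WDs stay at home. For each $E\in\mathcal E$, add $\lceil\sqrt\ell\rceil$ *decoy* APs with three private WDs of requirement $E$ each. Use one slice and one EC, with $\eta=\ell^{-2}$.

Each decoy WD offloads independently with probability $1/2$. We set its local computing time equal to its expected cost of offloading, so that it is indifferent. This is not circular, because the policy does not observe local computing times. All other options are made prohibitively slow.

Let $\mathbf H$ be the random histogram that counts the APs with requirement $E$ and $p\in\{1,2,3\}$ users. By anonymity, the cost of a user of such an AP is a function $g_{E,p}(\mathbf H)$, which we set to zero where it is undefined. Every histogram of $O(\ell)$ APs is a pure equilibrium of an instance with prohibitive alternatives and optimum $O(\ell)$. Our assumption thus gives $g_{E,p}=O(\ell)$. Define the table

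$$f^{\mathbf n}_p(E)=\mathbb E\big[g_{E,p}(\mathbf H+\mathbf 1_{E,p})\big]\ge pE,$$

where $\mathbf 1_{E,p}$ is a unit vector.

The decoy counts are multinomial. Within distance $\ell^{1/3}$ of their mean, a bounded shift changes their probabilities by a factor $1+o(1)$. The remaining outcomes have probability $\exp(-\Omega(\ell^{1/6}))$. A deviation, or a bounded change of $\mathbf n$, shifts $\mathbf H$ by a bounded vector. Hence, uniformly in $\mathbf n$, the expected home and deviation costs in the copies agree with $f^{\mathbf n}$ up to a factor $1+o(1)$. So does $f^{\mathbf n'}$ whenever $\mathbf n'-\mathbf n$ is bounded.

*Choosing the instance.* Label each $\mathbf n$ with an index $k$ such that the ball of radius $\delta$ around $f^{\mathbf n}$ lies in $U_k$. Triangulate the simplex of nonnegative vectors with sum $\ell$ into cells of bounded diameter with integer vertices. Map each vertex with label $k$ to the $k$th corner of the simplex, and extend the map affinely.

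By Brouwer's theorem this map has a fixed point. Let $\mathbf n$ be a vertex of the smallest cell containing it. If $n_k>0$, then the fixed point has a positive $k$th coordinate, so some vertex of that cell has label $k$. For large $\ell$ it follows that $f^{\mathbf n}\in U_k$ whenever $n_k>0$.

The strategies above are then an $\varepsilon$-equilibrium of $I_{\mathbf n}$. Their expected cost is at least $(1-o(1))\rho'$ times the sum of the optima of the copies, and this sum is $\Theta(\ell)$. The decoys and the computing stage add only $O(\sqrt\ell)$ to the optimum. The ratio therefore exceeds $\rho$ for large $\ell$, a contradiction. ∎

## VI. Numerical Results

Table I evaluates (6) on a single resource. The last column is the total delay under TDR divided by that under the square-root policy, for the same set of WDs.

**Table I.** Shares on one resource.

| Weights | Square-root shares | TDR shares | Delay ratio |
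|---|---|---|---|
| 1 | 1 | 0.695 | 1.438 |
| 1, 0.5 | 0.667, 0.333 | 0.633, 0.278 | 1.101 |
| 1, 0.25, 0.25 | 0.667, 0.167, 0.167 | 0.651, 0.122, 0.122 | 1.139 |
| 1, 1, 0.5 | 0.4, 0.4, 0.2 | 0.416, 0.416, 0.169 | 1.007 |
| $k\ge2$ equal weights | $1/k$ each | $1/k$ each | 1 |

The policies differ most for a lone WD. Throttling it reduces the reward for escaping to a slow but empty resource. It also adds delay when the WD has no better option, so the optimality of TDR concerns the worst case and not every instance.

## VII. Related Work

The closest works are those of Jošilo and Dán [1], [2], who derived the square-root policy and bounded the cost of the resulting equilibria. Their factor is the PoA of weighted linear congestion games [3], and the corresponding value for unweighted games is $5/2$ [3], [4]. Both are tight for load balancing [5]. With complete information and central control, smaller ratios are possible: the authors of [14] obtained essentially $4/3$ for the sum of squared loads on unrelated machines. We keep the decisions with the devices and optimize over the policy.

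A second line of work designs the game. Coordination mechanisms were introduced in [7]. In [8] the authors showed that a scheduling policy that is suboptimal for a fixed assignment can have better equilibria, and [9] extended their bounds to congestion games. These works use schedules that vary over time and a different benchmark, and the lower bounds in [8] assume that machines do not idle. In [10] the authors showed that the Shapley value is optimal among budget-balanced cost-sharing methods that guarantee pure equilibria. Deliberately increased latencies were shown to help in nonatomic routing in [13], and refundable and nonrefundable taxes for linear atomic games were studied in [11]. In [12] the authors determined optimal local tolls for unweighted games, which give a PoA of about $2.012$ in the affine case when tolls are not counted as cost. In our setting the weights are arbitrary and resource dependent, and all incentives are paid for in completion time.

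Several of our tools come from earlier work. Theorem 2 uses smoothness [6]. Tying the delay of an arriving WD to the total delay already present parallels the toll recursion in [12], and Lemma 2 is an analogue of dual feasibility in bin packing [16]. Our trees build on those in [5]. The labeling argument in Theorem 4 is in the style of [17], and a related averaging over auxiliary tasks appears in [18] for truthful scheduling. We are not aware of an earlier determination of the optimal local policy for this model.

## VIII. Conclusion

We determined how efficient selfish slice selection can be under local resource allocation without payments. The optimal price of anarchy is $(23-\sqrt{17})/8$, and it is attained by a policy that throttles only resources dominated by one device. Every optimal local policy must sometimes leave capacity idle. For anonymous policies and approximate equilibria, a network-wide view of the current assignment gives no improvement. We leave open whether the optimal ratio can be attained by a policy that also guarantees pure equilibria.
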